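# FALSE MAXIMA IN SELF-ORGANIZATION AGAINST A KNOWN BACKGROUND

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

A recognition system assigns a pattern $v$ to one of several classes, called images. Unknown parameters of the images can be estimated from labelled patterns (learning) or from unlabelled ones (self-organization). Shlezinger [1] attacked the second problem by alternating recognition with learning, and proved that the likelihood then increases. The procedure is now called the EM algorithm [2].

The algorithm can be written down for any family of distributions, but it may stop at a false local maximum. We ask for which families this is impossible. We study a system that must learn a new image against a background of images it knows completely, including their a priori probabilities. The background is arbitrary and need not be separated from the new image. Except in Corollary 1, the sample is unlimited.

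The main result, Theorem 2, concerns positive analytic families $f(v/a)$ that satisfy mild regularity conditions and whose score, as a function of the pattern, has rank at least two. Near a given parameter value, exactly one of two things happens. Either suitable backgrounds produce false maxima arbitrarily close to the true parameters, or the density satisfies an equation

$$\tau(v)^{T} f(v/a)^{-M} z(a)=0, \tag{1}$$

where $M$ is a constant matrix of order $\dim a+2$ and $z$ is nondegenerate. In the second case the parameters have distinguished coordinates, and no domain that is convex in them and contains the truth has a false stationary point, whatever the background. The condition on the rank cannot be dropped.

Equation (1) covers the exponential families and the Student families. For regular exponential families with atomless statistics, the algorithm converges to the truth from every initial value of $a$, provided the initial probability of the new image is below an explicit bound that does not depend on the background. On a finite pattern space no such bound is needed (Theorem 1).

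There is also a consequence for the problem of [1], in which all images are unknown. In dimension two or more, the likelihood of a normal mixture can have a false maximum at which every image is as close as we please to the true one (Theorem 3).

## FORMULATION OF THE PROBLEM

The new image has a priori probability $p$ and density $f(v/a)>0$ on a space $X$, where $a$ ranges over an open subset of $\mathbb R^d$. Put

$$\theta=(\log p,\,a),\qquad D=d+1,\qquad F_\theta(v)=p\,f(v/a).$$

The true value is $\theta^*$, and $U=F_{\theta^*}$. The known images, multiplied by their a priori probabilities, add up to an integrable function $G\ge0$, the *background*. Patterns have density $U+G$. Multiplying $U$, $G$ and $F_\theta$ by one constant does not change the problem, so we do not insist that $U+G$ integrate to one.

Let

$$k(y,z)=y\log(y/z)-y+z,\qquad K(F,F')=\int k(F,F')\,dv .$$

The function $k$ is convex and positively homogeneous, and

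$$(\sqrt y-\sqrt z)^2\le k(y,z)\le (y-z)^2/z .$$

**The self-organization problem.** Find $\theta$ minimizing

$$\Delta(\theta)=K(U+G,\;F_\theta+G). \tag{2}$$

Up to a constant, $-\Delta$ is the log-likelihood $\int(U+G)\log(F_\theta+G)\,dv-p$. The term $-p$ replaces the constraint that the probabilities sum to one.

A *false maximum* is a local minimum of $\Delta$ at which $0<\Delta<\infty$. Write

$$s(v)=\nabla_\theta\log F_\theta(v),\qquad H(v)=\nabla^2_\theta\log F_\theta(v).$$

These do not depend on $p$, and the first component of the score $s$ is 1. A *stationary point* is a root of the likelihood equation

$$\int \frac{F_\theta}{F_\theta+G}\,(U-F_\theta)\,s\,dv=0. \tag{3}$$

It is false if $F_\theta\ne U$.

## AN ALGORITHM FOR LEARNING A NEW IMAGE

We use the iteration of [1] with the known images held fixed. Let $F_t=F_{\theta^{(t)}}$.

**Stage 1 (recognition).** Compute $\alpha_t=F_t/(F_t+G)$. The patterns attributed to the new image have density

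$$Q_t=\alpha_t(U+G)=(1-\alpha_t)F_t+\alpha_tU. \tag{4}$$

**Stage 2 (learning).** Choose $\theta^{(t+1)}$ to minimize $K(Q_t,F_\theta)$. Thus $p^{(t+1)}=\int Q_t$, and $a^{(t+1)}$ maximizes $\int Q_t\log f(v/a)\,dv$.

For a finite sample, integrals against the probability density $U+G$ are replaced by sample averages.

Since $k$ is subadditive,

$$\Delta(\theta)\le K(Q_t,F_\theta)+K(U+G-Q_t,G),$$

with equality at $\theta^{(t)}$. Hence $\Delta$ does not increase. The triangle inequality through $\sqrt{Q_t}$ also gives

$$\int\big(\sqrt{F_{t+1}}-\sqrt{F_t}\big)^2dv\le4K(Q_t,F_t)\le4\Delta(\theta^{(t)}). \tag{5}$$

## BASIS OF THE ALGORITHM FOR EXPONENTIAL FAMILIES

Let $f(v/a)=b(v)\exp(a\cdot\varphi(v)-\kappa(a))$. We assume that the family is *regular*: the components of $(1,\varphi)$ are linearly independent, and $a$ ranges over the whole natural parameter set, which is open. The mean of $\varphi$ is then a homeomorphism of this set onto the interior of the convex support of $\varphi$ [3, Ch. 9]. Write $f^*=f(\cdot/a^*)$.

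**Theorem 1.** For a regular exponential family and any background,

$$K(F_{t+1},U)\le K(F_t,U)-\int\alpha_t\,k(F_t,U)\,dv. \tag{6}$$

(A) Suppose that $c\cdot\varphi(v)$ has no atoms for any $c\ne0$. Then from every start either $\theta^{(t)}\to\theta^*$ or $p^{(t)}\to0$. The first alternative holds whenever

$$p^{(0)}<p^*\exp\{1-K(f(\cdot/a^{(0)}),f^*)\}. \tag{7}$$

(B) If $X$ is finite, then $\theta^{(t)}\to\theta^*$ from every start.

In both cases convergence to $\theta^*$ is geometric, at a rate depending on the background.

**Proof.** We have $0<Q_t\le F_t+U$. Therefore stage 2 has a unique solution, and $F_{t+1}$ and $Q_t$ give the same integral to every affine function of $\varphi$. One such function is $\log(F_{t+1}/U)$, so

$$K(Q_t,U)=K(Q_t,F_{t+1})+K(F_{t+1},U).$$

By (4) and convexity, $k(Q_t,U)\le(1-\alpha_t)k(F_t,U)$. This proves (6). In particular, the integral in (6) tends to zero.

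(A) We have

$$K(F_\theta,U)=k(p,p^*)+p\,K(f(\cdot/a),f^*). \tag{8}$$

We first show that the sets $\{a:K(f(\cdot/a),f^*)\le C\}$ are compact. The mean of $\varphi$ is bounded on such a set, by the entropy inequality and the exponential moments of $f^*$. Suppose that the means approached the boundary of the convex support. Then some nonconstant affine function $\ell(\varphi)\ge0$ would have mean tending to zero. For each $\varepsilon>0$, the probability of $\{\ell<\varepsilon\}$ would tend to one. Under $f^*$ this probability vanishes as $\varepsilon\to0$, so the divergences would be unbounded. Compactness follows.

If $p^{(t)}$ does not tend to zero, (6) and (8) now give a subsequence converging to a parameter $\bar\theta$. By Fatou's lemma the integral in (6) vanishes at $\bar\theta$, so $F_{\bar\theta}=U$. Hence $K(F_t,U)\to0$ and $\theta^{(t)}\to\theta^*$.

If $p^{(t)}\to0$, then (6) and (8) give $K(F_0,U)\ge p^*$. Condition (7) is exactly the opposite inequality.

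(B) The sequence $F_t$ is bounded. Since the integral in (6) tends to zero, each limit point equals $U1_S$ for some set $S$ containing the zeros of $G$. It follows that $Q_t-F_t\to0$ and that $Q_t/F_t$ is bounded. Thus $K(Q_t,F_t)\to0$, and $F_{t+1}-F_t\to0$ by (5). There are finitely many limit points, so $F_t$ converges to one of them, as in [1, Lemma 2].

Suppose that $S\ne X$. The affine functions $\log(U/F_t)$ of $\varphi$ tend to zero on $S$ and to $+\infty$ elsewhere. A small affine correction of one of them gives an affine function $\ell$ that vanishes on $S$ and is positive elsewhere. For large $t$ we have $F_t<U$ outside $S$, and so

$$\sum\ell F_{t+1}=\sum\ell Q_t>\sum\ell F_t>0.$$

This contradicts $\sum\ell F_t\to0$.

Finally, near $\theta^*$ we have $K(F_\theta,U)\le C|\theta-\theta^*|^2$. The integral in (6) is at least $c|\theta-\theta^*|^2$ there, by Fatou's lemma and the positive definiteness of $\int U^2(U+G)^{-1}ss^Tdv$. This gives the geometric rate. ∎

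**Corollary 1.** In case (A) or (B), fix a start from which $\theta^{(t)}\to\theta^*$. Let $\theta_m^{(t)}$ be the iterates computed from $m$ independent patterns. With probability one they are defined for all large $m$, and $\limsup_t|\theta_m^{(t)}-\theta^*|\to0$ as $m\to\infty$.

**Proof.** Let $W$ be the supremum of $F_\theta$ over a compact set. Then $(U+G)\sup_\theta\alpha\le U+W$, and $(1+|\varphi|)(U+W)$ is integrable. By the uniform law of large numbers, the sample iteration converges to the limiting iteration uniformly on compact sets. For large $m$, a fixed number of steps therefore brings the iterates into a small compact set $\{K(F_\theta,U)\le c\}$. On this set each step multiplies $K(F_\theta,U)$ by at most a constant less than one, up to an additive error that tends to zero with $1/m$. ∎

## FAMILIES WITHOUT FALSE MAXIMA

We now consider a general family near a point $\theta^\circ=(0,a^\circ)$, under three assumptions.

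(a) $X$ is a connected open subset of $\mathbb R^n$, the density is positive and real-analytic in $(v,a)$, and the densities with $a$ near $a^\circ$ have a common integrable majorant.

(b) At $a^\circ$ the components of $s$ are linearly independent functions.

(c) At $a^\circ$ the map $v\mapsto s(v)$ has rank at least two somewhere.

Assumption (b) makes $\theta\mapsto F_\theta$ injective near $\theta^\circ$. Assumption (c) implies $D\ge3$.

For fixed $v$, the sets $\{\theta:F_\theta(v)=c\}$ are smooth hypersurfaces, because $s\ne0$. We call them *level surfaces*. Analytic coordinates on a domain of parameters are *rectifying* if, for every $v$, all level surfaces are locally hyperplanes.

**Theorem 2.** Under (a)–(c), the following are equivalent.

(i) There is a neighbourhood $\Omega$ of $\theta^\circ$ that contains no false maximum, for any $\theta^*\in\Omega$ and any background.

(ii) Rectifying coordinates exist near $\theta^\circ$.

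(iii) There are a real matrix $M$ of order $d+2$, an analytic function $z(a)\in\mathbb R^{d+2}$, and vectors $\tau(v)\ne0$ such that (1) holds for all $v$ and all $a$ near $a^\circ$. Here $f^{-M}=\exp(-M\log f)$, and the vectors $z,Mz,\partial z/\partial a_1,\dots,\partial z/\partial a_d$ are linearly independent.

The proof uses six lemmas. The first applies to domains of any size.

**Lemma 1.** Let $\theta^*$ lie in a domain that is convex in rectifying coordinates. Then, for every background, this domain contains no false maximum and no false stationary point.

**Proof.** Join $\theta$ to $\theta^*$ by a segment and fix $v$. If the derivative of $F(v)$ along the segment vanishes somewhere, the segment is tangent to a level surface. It then lies locally in that surface, and by analyticity $F(v)$ is constant on the segment.

Thus wherever $F_\theta(v)\ne U(v)$, the value $F(v)$ moves towards $U(v)$ with nonzero derivative. The integrand of (2) strictly decreases at all such $v$ and is constant at the others. If $\xi$ is the initial velocity, then $(U-F_\theta)\,\xi\cdot s>0$ at all such $v$, which excludes (3). ∎

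Call $v$ a *crossing point* of $\theta$ and $\theta^*$ if $F_\theta(v)=U(v)$.

**Lemma 2.** Let $\theta\neq\theta^*$ be near $\theta^\circ$. Suppose that they have crossing points $v_1,\dots,v_D$ whose scores at $\theta$ are linearly independent. Then every neighbourhood of $\theta$ contains a false maximum for some background.

**Proof.** By the inverse function theorem, for small $r$ the function

$$\Phi(\theta')=\sum_i k(U(v_i),F_{\theta'}(v_i))$$

has no zero other than $\theta$ in the ball $|\theta'-\theta|\le2r$. In particular $F_{\theta'}\ne U$ on this ball. Let $W$ be an integrable majorant of $U$ and of these $F_{\theta'}$.

Put $G=0$ on the balls of radius $\varepsilon$ about the $v_i$, and $G=\varepsilon^{-n-1}W$ elsewhere. The exterior of the balls contributes at most $\varepsilon^{n+1}\int W$ to $\Delta$. Hence $\Delta$, divided by the volume of one ball, tends uniformly to $\Phi$.

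For small $\varepsilon$, the continuous function $\Delta$ is therefore smaller at $\theta$ than anywhere on the shell $r\le|\theta'-\theta|\le2r$. It has a local minimum in the ball $|\theta'-\theta|<r$. ∎

This maximum also traps the algorithm, provided that the parameter depends continuously on $F_\theta\in L^1$. Indeed, for small $\varepsilon$ the steps are shorter than $r$ by (5). A trajectory starting near $\theta$ can neither enter the shell nor jump over it.

By Lemma 2, statement (i) implies the following condition.

(C) For any two distinct points $\theta,\theta^*$ near $\theta^\circ$, the scores at $\theta$ of their crossing points do not span $\mathbb R^D$.

We shall deduce (iii) from (C) alone. A zero of $v\mapsto\xi\cdot s(v)$ is *simple* if the gradient in $v$ does not vanish there.

**Lemma 3.** Assume (C), and let $\theta$ be near $\theta^\circ$. Let $v_1,\dots,v_D$ be simple zeros of $\xi\cdot s$, with $s(v_1),\dots,s(v_{D-1})$ independent. If a vector $\gamma$ satisfies $\gamma\cdot s(v_i)=H(v_i)[\xi,\xi]$ for $i<D$, then it does so for $i=D$.

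**Proof.** Take $\theta^*=\theta+\varepsilon\xi$. The crossing points are the zeros of

$$\varepsilon^{-1}(\log F_{\theta+\varepsilon\xi}-\log F_\theta)=\xi\cdot s+\tfrac12\varepsilon H[\xi,\xi]+O(\varepsilon^2).$$

The implicit function theorem gives crossing points $v_i(\varepsilon)\to v_i$. Complete $\xi$ to a basis $e_1,\dots,e_{D-1},\xi$. By (C), the matrix with rows

$$(e_1\cdot s,\dots,e_{D-1}\cdot s,\ \xi\cdot s)(v_i(\varepsilon))$$

is singular. Divide its last column by $-\varepsilon/2$ and let $\varepsilon\to0$. That column becomes $H(v_i)[\xi,\xi]$, while the other columns are independent in the limit. Hence some vector $\gamma'$ satisfies all $D$ equations. The difference $\gamma-\gamma'$ is a multiple of $\xi$, which proves the assertion. ∎

**Lemma 4.** At $\theta^\circ$ there are patterns $v_1,\dots,v_{D-1}$ with independent scores, and independent vectors $\xi^\circ,\eta^\circ$, with two properties. All the $v_i$ are simple zeros of $\xi^\circ\cdot s$. At $v_1,\dots,v_{D-2}$, both $\xi^\circ\cdot s$ and $\eta^\circ\cdot s$ vanish and have independent gradients in $v$.

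**Proof.** The first component of $s$ is 1. By (c), after renumbering the coordinates of $v$, the vectors $s,\partial_1s,\partial_2s$ are independent at some point. By (b), the values of $s$ span $\mathbb R^D$. Thus neither of the analytic functions

$$\det[s(w),\partial_1s(w),\partial_2s(w),s(w_1),\dots,s(w_{D-3})],$$

$$\det[s(w),\partial_1s(w),s(w_1),\dots,s(w_{D-2})]$$

vanishes identically. Choose the $v_i$ so that the first is nonzero for every ordering of $v_1,\dots,v_{D-2}$, and the second for every ordering of $v_1,\dots,v_{D-1}$. Take $\xi^\circ\neq0$ orthogonal to all their scores. Take $\eta^\circ$ independent of $\xi^\circ$ and orthogonal to the first $D-2$ scores. ∎

By the implicit function theorem, Lemma 4 has the following consequence.

(P) For $(\theta,\xi,\eta)$ near $(\theta^\circ,\xi^\circ,\eta^\circ)$, the functions $\xi\cdot s$ and $\eta\cdot s$ have common zeros near $v_1,\dots,v_{D-2}$, with independent scores. A vector orthogonal to these scores lies in the plane spanned by $\xi$ and $\eta$.

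**Lemma 5.** Assume (C). There is a symmetric bilinear map $\Gamma:\mathbb R^D\times\mathbb R^D\to\mathbb R^D$, analytic in $a$ near $a^\circ$ and independent of $p$, such that for all $v$ and $\xi$

$$\xi\cdot s(v)=0\quad\Longrightarrow\quad H(v)[\xi,\xi]=\Gamma(\xi,\xi)\cdot s(v). \tag{9}$$

**Proof.** Choose a basis for the vectors $\xi$ in which $\xi^\circ=(1,0)$, and use the dual basis for $s$. Subtracting a multiple of $\xi^\circ$, we may take $\eta^\circ=(0,h^\circ)$. Consider $\xi=(1,y)$ with $y\in\mathbb R^{D-1}$ small.

Choose zeros of $\xi\cdot s$ near $v_1,\dots,v_{D-1}$ that depend analytically on $(a,y)$. Imposing

$$(0,g)\cdot s(v)=H(v)[\xi,\xi] \tag{10}$$

at these zeros determines an analytic function $g(a,y)\in\mathbb R^{D-1}$. By Lemma 3, equation (10) holds at every zero of $\xi\cdot s$ near any $v_i$.

Let such a zero $v$ also satisfy $(0,h)\cdot s(v)=0$. It remains a zero when $y$ is replaced by $y+\lambda h$, and the right side of (10) is quadratic in $\lambda$. Hence $(0,\partial_h^3g)\cdot s(v)=0$, where $\partial_h$ denotes differentiation in $y$ along $h$. By (P), $\partial_h^3g$ is parallel to $h$ for $h$ near $h^\circ$. This is a polynomial condition on $h$, so it holds for all $h$.

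It follows that $\partial_{h'}\partial_h^3g$ is parallel to $h$ for every $h'$. In particular $\partial_h^4g=c(h)h$ for a polynomial $c$. Differentiating this identity with respect to $h$ in the direction $h'$ gives

$$4\,\partial_{h'}\partial_h^3g=c'(h)[h']\,h+c(h)\,h'.$$

Since $D-1\ge2$, we can take $h'$ independent of $h$, and so $c=0$.

Thus $g$ is a polynomial in $y$ of degree at most three, with cubic part parallel to $y$. Write $g=g_2(y)+q(y)y$, where $g_2$ has degree at most two and $q$ is a quadratic form. Then

$$(0,g)-q(y)\xi=(-q(y),g_2(y))$$

has degree at most two. It therefore equals $\Gamma(\xi,\xi)$ for a symmetric bilinear $\Gamma$ analytic in $a$.

For $v$ near $v_1$, the quadratic form $H(v)-\Gamma\cdot s(v)$ vanishes on an open part of the hyperplane $s(v)^\perp$, and hence on all of it. Because one of the original components of $s$ is 1, this hyperplane has a basis that is analytic on all of $X$. Analytic continuation gives (9) for every $v$. ∎

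Regard $\Gamma$ as the Christoffel symbols of a torsion-free connection on the parameter domain. We use Weyl's theorem [4; 5, Ch. III]. In dimension at least three, suppose that the curvature of such a connection has the form

$$R(\xi,\eta)\zeta=P(\xi,\zeta)\eta-P(\eta,\zeta)\xi+\big(P(\xi,\eta)-P(\eta,\xi)\big)\zeta \tag{11}$$

for a field of bilinear forms $P$, that is, its projective curvature tensor vanishes. Then there are local coordinates in which its geodesics are straight lines. These coordinates are analytic when the connection is.

**Lemma 6.** The curvature of the connection in Lemma 5 has the form (11).

**Proof.** By (9), the covariant Hessian of $\log F_\theta(v)$ vanishes on the tangent spaces of its level surfaces. These surfaces are therefore totally geodesic. Consequently $R(\xi,\eta)\xi$ is tangent to a level surface whenever $\xi$ and $\eta$ are. By (P),

$$R(\xi,\eta)\xi\in\operatorname{span}(\xi,\eta)$$

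for an open set of pairs. The condition is polynomial, so it holds for all pairs.

For fixed $\xi\ne0$, the linear map $\eta\mapsto R(\xi,\eta)\xi$ annihilates $\xi$ and acts as a scalar $b(\xi)$ on $\mathbb R^D/\mathbb R\xi$. Taking the trace shows that $b$ is a quadratic form. Hence

$$R(\xi,\eta)\xi=b(\xi)\eta+c(\xi,\eta)\xi,$$

where $c$ is bilinear and $c(\xi,\xi)=-b(\xi)$.

Put $P=-(c+2c^T)/3$. Then the two sides of (11) agree when $\zeta=\xi$. Their difference is skew in $(\xi,\eta)$ and in $(\xi,\zeta)$, so it is totally skew. Both sides satisfy the first Bianchi identity, so the difference is zero. ∎

**Proof of Theorem 2.** Lemma 1 gives (ii)⇒(i), and Lemma 2 gives (i)⇒(C).

Assume (C). By Lemmas 5 and 6 and Weyl's theorem, there are coordinates $y(\theta)$ in which the geodesics are straight. The level surfaces, being totally geodesic, are locally hyperplanes in these coordinates.

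Translations of $\log p$ preserve the connection, so they carry segments to segments. They therefore form a local one-parameter group of projective transformations, generated by a matrix $M$ of order $D+1$. With $z(a)=(1,y(0,a))$, the homogeneous coordinates of $\theta$ are $p^Mz(a)$. Since this is a chart, the vectors listed in (iii) are independent.

Fix $v$ and put $c=f(v/a^\circ)$. The level surface through $\theta^\circ$ is given by $p=c/f(v/a)$. Thus the vectors $c^Mf(v/a)^{-M}z(a)$ lie in one hyperplane for $a$ near $a^\circ$. This gives (1). By analyticity, (1) holds on a ball about $a^\circ$ that does not depend on $v$. We have proved (iii).

Finally assume (iii). The independence condition makes $p^Mz(a)$ a system of homogeneous coordinates near $\theta^\circ$. By (1), the level surface $F_\theta(v)=c$ lies in the hyperplane with the nonzero covector $\tau(v)^Tc^{-M}$. This gives (ii). ∎

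Note also that (ii) implies (9) in any coordinates: take for $\Gamma$ the flat connection of the rectifying coordinates.

## CONSEQUENCES FOR PARTICULAR FAMILIES

For an exponential family, the coefficients of $\log(F/b)$ are rectifying coordinates. If a fixed power $F^\gamma$ ranges over an open convex cone in a finite-dimensional space of functions, its coefficients are rectifying. The case $\gamma=1$ is that of known densities with unknown probabilities. The case $\gamma=-2/(\nu+n)$ includes the Student family with $\nu$ degrees of freedom and unknown centre and scatter. Lemma 1 applies to the whole parameter domain of each of these families.

Equation (1) has other solutions. For the hyperbolic distributions [6], $u=\log F=\ell-\sqrt q$, where $\ell$ is affine in $v$ and $q$ is a positive quadratic polynomial. Since

$$u^2-2u\ell+(\ell^2-q)=0,$$

the coefficients of $\ell$ and $\ell^2-q$ are rectifying.

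**Corollary 2.** A subfamily of the normal densities satisfying (a)–(c) has property (i) if and only if, near $a^\circ$, its natural parameters $(\Sigma^{-1}\mu,\Sigma^{-1})$ fill an open part of an affine subspace.

**Proof.** Sufficiency follows from (ii). For necessity, pass to an open set of parameters on which either $\Sigma$ is constant or its differential is nonzero. For an open set of $\xi$, the polynomial $\xi\cdot s$ changes sign and has degree one or two, respectively. By (9), the polynomial $H[\xi,\xi]-\Gamma(\xi,\xi)\cdot s$ vanishes on its zero set. It has no higher degree, so it is a constant multiple of $\xi\cdot s$.

Thus all second derivatives of the natural parameters are tangent to the surface they describe. That surface is affine on the open set, and by analyticity near $a^\circ$. ∎

**Corollary 3.** Let $n\ge2$, and consider an elliptical family

$$f=|\Sigma|^{-1/2}\exp g\big((v-\mu)^T\Sigma^{-1}(v-\mu)\big)$$

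with $\mu,\Sigma$ unknown, $g$ a fixed analytic function on $[0,\infty)$, and (a) satisfied. It has property (i) if and only if it is the normal family or a Student family.

**Proof.** Sufficiency was shown above. For necessity, take $\mu=0$, $\Sigma=I$, and put $\rho=|v|^2$. The scores span the functions $1$, $g'v_i$, $g'v_iv_j$, so (b) and (c) hold. Use as coordinates $\mu$, $\Sigma^{-1}$ and the additive constant in $\log F$. Work on an interval of positive $\rho$ where $w=1/g'$ is defined and bounded.

A shift of $\mu$ and of the constant gives $\xi\cdot s=\lambda-g'v_1$ and $H[\xi,\xi]=g''v_1^2+g'/2$. For small $\lambda$ the zero set is $v_1=\lambda w(\rho)$. Multiply (9) by $w$ and average over the orthogonal maps fixing the first axis. We obtain

$$\tfrac12-\lambda^2ww'\in\operatorname{span}(w,w^2,\rho).$$

Varying $\lambda$ shows that both 1 and $ww'$ belong to this span.

If $w$ is constant, the family is normal. Otherwise $Aw^2+Bw+C\rho=1$ with $C\ne0$, and $ww'=-Cw/(2Aw+B)$ is a polynomial in $w$. Hence $A=0$ or $B=0$. If $A=0$, then $w$ is affine, which gives a Student family.

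If $B=0$, then $ww'$ is a nonzero constant. Now vary the first diagonal entry of $\Sigma^{-1}$, so that $\xi\cdot s=\lambda-g'v_1^2$, with $\lambda w$ small and positive. Averaging as before, and also over $v_1\mapsto-v_1$, gives $ww'\in\operatorname{span}(w,\rho)$. Then $w$ is affine, which is incompatible with $ww'$ being a nonzero constant. ∎

**Two new images.** Let $F=e^{q_1}+e^{q_2}$ be a sum of two normal images, near a point where $q_1-q_2=v_1$. We show that (9) fails.

Write $\xi=(A,B)$ and $\Gamma(\xi,\xi)=(A',B')$, where all four entries are quadratic polynomials in $v$. Condition (9) would give

$$AB(B-A)=AB'-A'B\qquad\text{whenever } Ae^{v_1}+B=0.$$

Both sides are polynomials in $v$ and the coefficients of $A,B$. Solve the constraint for the constant term of $B$. Since $e^{v_1}$ is transcendental over the polynomials in the remaining variables, the equation holds identically. But its left side has degree six in $v$, and its right side has degree at most four.

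If the covariances are fixed and equal, the same argument applies with degrees three and two. For $n\ge2$ assumptions (a)–(c) hold in both cases. Thus two new normal images admit false maxima, although one does not.

**The rank condition is necessary.** Take two images on the line with unit variances and distinct means. We have just seen that (ii) fails. However, $U-F_\theta$ is a positive function times a sum of at most four exponentials, so it changes sign at most three times. The functions $e^{q_1},e^{q_2},ve^{q_1},ve^{q_2}$ form an extended complete Chebyshev system [7]. Hence some $\xi\cdot s$ has the sign of $U-F_\theta$. Equation (3) then has no false root for any background, and (i) holds.

**The probability must be re-estimated.** If $p$ is frozen at $p^*$, the proof of Lemma 2 applies with the score in $a$ alone. For a normal image with unit covariance and unknown mean $\mu\ne\mu^*$, the crossing points form the hyperplane bisecting $\mu$ and $\mu^*$. Their scores $v-\mu$ span $\mathbb R^n$. Fixing the correct probability therefore creates false maxima for some backgrounds.

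We finally return to the problem in which no image is known.

**Theorem 3.** Let $n\ge2$ and $\delta>0$. There is a finite mixture of normal images in $\mathbb R^n$ whose unlimited-sample likelihood, with all probabilities, means and covariances unknown, has a false local maximum with the following property. Each fitted image is within divergence $\delta$ of the corresponding true image, and the ratio of their probabilities is within $\delta$ of one. The number of images and their probabilities may depend on $\delta$.

**Proof.** For sums of two normal images (9) fails, so (C) fails by Lemma 5. There are therefore arbitrarily close $\theta,\theta^*$ satisfying the hypothesis of Lemma 2. As in that lemma, choose a small closed parameter ball $\mathcal B$ about $\theta$ on which $F_{\theta'}\ne U$, and a finite union $E$ of small closed balls in $X$, such that

$$\int_Ek(U,F_\theta)<\beta:=\min_{\theta'\in\partial\mathcal B}\int_Ek(U,F_{\theta'}).$$

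Since $K(U,F_\theta)<\infty$, Vitali's theorem gives finitely many disjoint closed balls $C_j$, disjoint from $E$, such that the integral of $k(U,F_\theta)$ outside their union is less than $\beta$. Let $c_j,r_j$ be their centres and radii. Define further normal images

$$G_j(v)=\exp\frac{r_j^2-|v-c_j|^2}{2\sigma^2}.$$

Take $U+\sum G_j$ as the true mixture, and compare it with the mixtures

$$F_{\theta'}+\sum_jG_j\exp h_j\big((v-c_j)/\sigma\big).$$

Here $\theta'\in\mathcal B$, and the $h_j$ are quadratic polynomials with coefficient norm at most $\varepsilon$. Fix $\varepsilon$ so small that the perturbed images meet the accuracy $\delta$, and that the $j$-th one tends uniformly to zero on $E$ and on the other balls $C_l$ as $\sigma\to0$. Consider the divergence $K$ from the true mixture to these mixtures as $\sigma\to0$.

At $\theta'=\theta$, $h_j=0$, its limit is less than $\beta$. This follows by dominated convergence, since $k(y+g,z+g)\le k(y,z)$, and $k(y+g,z+g)\to0$ as $g\to\infty$.

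Where $\theta'\in\partial\mathcal B$, the integral over $E$ alone is at least $\beta-o(1)$, uniformly.

Where some $h_j$ has norm $\varepsilon$, consider the ball $|v-c_j|\le\sigma$. All other images are bounded there. The inequality $k(y,z)\ge(\sqrt y-\sqrt z)^2$ shows that this ball contributes at least $c\,\sigma^n e^{r_j^2/(2\sigma^2)}-O(1)$, with $c>0$. This tends to infinity.

For small $\sigma$ the minimum is therefore attained in the interior. It is positive, because finite normal mixtures are identifiable. At an interior minimum the fitted and true total masses agree, as is seen by varying their common scale. Dividing by this mass gives a false local maximum of the ordinary likelihood. ∎

## OTHER RESULTS ON THE SELF-ORGANIZATION PROBLEM

The monotonicity of the algorithm and the relation of its fixed points to the likelihood equations are due to Shlezinger [1]; see also [2]. Wu [8] gave general conditions for convergence to stationary points. Csiszár and Tusnády [9] proved global convergence in convex problems, including the estimation of probabilities of known images.

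Later global results treat particular models. They include two normal images with known covariance [10, 11], Gaussian models with one latent variable [12], two exponential densities [13], and normal mixtures on the line [14]. Xu, Hsu and Maleki [15] found that re-estimating a known probability can remove false fixed points; our remark on freezing $p$ is an instance of that phenomenon. Jin and coauthors [16] constructed false maxima for three or more separated normal images. In their examples the fitted centres are wrongly allocated among distant groups, whereas in Theorem 3 every image is nearly correct.

These papers decide the question for a given model. We know of no earlier description of all the families that have no false maxima, such as Theorem 2 gives locally for an arbitrary known background.

Several ingredients are borrowed. The identity at the start of the proof of Theorem 1 is the Pythagorean identity for exponential families [17]. A related fact, used in [18], is that the likelihood of an exponential family remains concave under truncation. The pointwise monotone paths of Lemma 1 correspond to Dunham's betweenness property in approximation theory [19]. The cubic form in Lemma 5 is the classical criterion for paths to be the geodesics of a connection [20], and Lemma 6 is a projective version of Cartan's axiom of planes. What is new is that the absence of false maxima forces these geometric conditions.

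We have not treated a background whose total probability is unknown. For families in (1) other than the exponential ones, we have excluded false stationary points on convex domains, but have not proved that trajectories stay away from the boundary.
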